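# Convolutional Dictionary Learning: Hardness of Convergence with One Filter of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block proximal gradient methods for convolutional dictionary learning (CDL) guarantee that their limit points are Nash points. This paper asks whether any algorithm can compute such points to accuracy $\epsilon$ in time polynomial in the data size and $\log(1/\epsilon)$. We show that the problem is intractable in the worst case, even for one-dimensional signals and a single filter whose length is a (very large) absolute constant. With $\epsilon$ given in binary, computing an $\epsilon$-Nash point that is no worse than a given initialization is PLS-complete. Computing any $\epsilon$-Nash point that attains a fixed fraction of the best possible objective decrease is CLS-hard. Locating a globally optimal filter to within distance $1/10$ is NP-hard. In contrast, patch-based dictionaries of any fixed size can be learned to $\epsilon$-global optimality in time polynomial in the data size and $\log(1/\epsilon)$. The hardness results follow from a universality theorem: suitable training data place a rescaled approximate copy of any efficiently computable smooth function on a square inside the CDL landscape.

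## I. Introduction

Convolutional dictionary learning (CDL) synthesizes whole signals from a few short filters and sparse codes. Most CDL algorithms alternate between filters and codes, using augmented Lagrangian or proximal gradient updates [2], [3]. Chun and Fessler [1], building on [4], introduced the block proximal gradient method using a majorizer (BPG-M). Under their assumptions, every limit point is a Nash point, i.e., a point that no single block update can improve. Their descent inequality also keeps the objective at or below its initial value. They accelerated the method empirically with tighter majorizers, momentum, and restarting.

This leaves open how much acceleration is possible. Analyses based on the Kurdyka–Łojasiewicz property [4], [5] give asymptotic rates whose constants depend on the data in an uncontrolled way. Recovery guarantees and landscape analyses such as [6], [7] assume random generative models. There are two reasons to hope for an efficient method that works for all data. First, each block problem is convex. Second, the number of filter coefficients does not grow with the data, so eliminating the codes leaves a problem of fixed dimension.

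The hardness results that we know do not rule out this hope. Tillmann [8] proved NP-hardness of $\ell^0$ dictionary learning with dictionaries of growing size. Mairal and Yu [9] constructed lasso paths with exponentially many pieces. Nonconvex quadratic programs are hard both globally [10] and locally [12]. The constructions in [9], [10], [12] choose a large matrix freely. In CDL, that matrix is generated by a constant number of coefficients, and these coefficients are the unknowns.

We study the model of [1], [2] with one filter of fixed length and prove the following:

1. Computing an $\epsilon$-Nash point no worse than a given initialization is PLS-complete, with $\epsilon$ in binary.
2. Computing any $\epsilon$-Nash point that attains a fixed fraction of the optimal decrease is CLS-hard, again with $\epsilon$ in binary. This covers non-monotone methods and methods that choose their own initialization.
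3. Approximating a globally optimal filter to constant accuracy is NP-hard.

The reductions start from the hard smooth functions of Fearnley, Goldberg, Hollender, and Savani [11] and of Hollender and Zampetakis [13]. The closest work in technique is [12]. From it we adapt two ideas: representing a function as a maximum of localized affine pieces, and using a quadratic penalty whose optimality conditions perform backpropagation. Storing many bits in one real register follows Siegelmann and Sontag [15]. Our contribution is to run this computation inside the autocorrelation of one fixed filter, and to keep it exponentially accurate while the same filter is being learned.

Section II defines the problems and Section III states the main results. Sections IV–V give the construction, and Section VI discusses its scope. Proofs are in the supplementary material, whose numbers carry the prefix "S".

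## II. CDL Model and Existing Hardness Results

### A. Setup

For real training signals $y_1,\dots,y_L$ of length $N$, the CDL problem with $K$ filters of length $D$ is [1], [2]

$$
\min_{d,z}\ F(d,z):=\sum_{l=1}^L \frac12\|y_l-\Gamma_d z_l\|^2+\alpha\|z_l\|_1, \tag{1}
$$

where $\alpha>0$ and each filter has norm at most one. The operator $\Gamma_d$ sums the $K$ convolutions on a padded grid and truncates the boundary.

Our hardness results use $K=1$. In this case $d=(d_0,\dots,d_{D-1})$, and for $x$ in the signal's index interval,

$$
(\Gamma_dz)(x)=\sum_s z(s)d_{x-s},\qquad (\Gamma_d^Ty)(s)=(d\star y)(s):=\sum_j d_j\,y(s+j).
$$

Here $s$ ranges over the $N+D-1$ shifts that meet the interval, and all vectors are extended by zero.

**Definition 2.1** (An $\epsilon$-Nash point). A feasible $(d,z)$ is an *$\epsilon$-Nash point* if no feasible change of $d$ alone, and no change of $z$ alone, decreases $F$ by more than $\epsilon$.

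The case $\epsilon=0$ is the two-block Nash condition of [1], [4]. The point $(0,0)$ always satisfies it, so a meaningful search problem must exclude such points. Define

$$
V(d):=\min_zF(d,z),\qquad \mathcal G(d,z):=\frac12\sum_l\|y_l\|^2-F(d,z).
$$

We call $\mathcal G$ the *gain* and write $\mathcal G^\star$ for its maximum. All inputs to computational problems, including tolerances, are rationals written in binary.

### B. Hard Smooth Functions

PLS is the class of local search problems with polynomial-time neighborhoods [14]. Its subclass CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [11]. Neither class is believed to be solvable in polynomial time.

**Definition 2.2** (A smooth instance). A *smooth instance* describes a function $f$ on $\mathcal B=[-1,1]^2$ and a number $\Lambda\ge1$ that bounds $|f|$, $\|\nabla f\|$, and the Lipschitz constant of $\nabla f$. Both $f$ and $\nabla f$ must be computable at rational points, to any requested number of bits, in polynomial time. A point $\theta\in\mathcal B$ is a *$\delta$-KKT point* if $-\nabla f(\theta)$ is within $\delta$ of the normal cone of $\mathcal B$ at $\theta$.

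We use two published results. Both hold when the stated regularity is promised.

**Fact 2.3** ([11]). *Finding a $\delta$-KKT point of a smooth instance is CLS-hard.*

**Fact 2.4** ([13]). *The following problem is PLS-hard. The input specifies $f_0:\mathbb R^2\to[-B,B]$, with $f_0$ and $\nabla f_0$ computable in polynomial time, a Lipschitz constant for $\nabla f_0$, and $\epsilon_1\in(0,1]$. The output is a point $x$ with $\|\nabla f_0(x)\|\le\epsilon_1$.*

## III. Hardness of CDL with a Single Filter

### A. Nash Points and Global Minimizers

**Theorem 3.1** (Hardness at fixed dictionary size). *There is an absolute constant $D$ for which the following hold for (1) with $K=1$, $\alpha=1$, and one-dimensional training signals with entries in $[-2,2]$.*

1. *Given the data, $\epsilon>0$, and a feasible initial point, finding an $\epsilon$-Nash point whose objective is at most the initial objective is PLS-complete.*
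2. *For every fixed $c\in(0,1)$, given the data and $\epsilon>0$, finding an $\epsilon$-Nash point with $\mathcal G\ge c\,\mathcal G^\star$ is CLS-hard.*
3. *Given the data, finding a vector within Euclidean distance $1/10$ of a globally optimal filter is NP-hard.*

*Proof.* See Section S.VI.

All three parts follow from the next theorem and its construction.

**Theorem 3.2** (Universality). *There is an absolute constant $D$ with the following property. Fix $c\in(0,1)$. From a smooth instance $f$ and $\delta\in(0,1]$, one can compute in polynomial time training data as in Theorem 3.1, a rational $F_0$, and positive rationals $\nu,r,\epsilon$. Let $\bar\theta(d)$ be the projection of $\operatorname{sgn}(d_0)(d_1,d_2)/r$ onto $\mathcal B$. Then:*

1. *If $(d,z)$ is an $\epsilon$-Nash point with $\mathcal G\ge c\,\mathcal G^\star$, then $\bar\theta(d)$ is a $\delta$-KKT point of $f$, and*
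$$|F(d,z)-F_0-\nu f(\bar\theta(d))|\le\nu\delta.$$
2. *For each $\theta\in\mathcal B$, some feasible point has $F\le F_0+\nu(f(\theta)+\delta)$ and $\mathcal G\ge c\,\mathcal G^\star$. For rational $\theta$, such a point is computable in polynomial time.*

*Proof.* See Section S.V.

### B. Tractable Cases

The next proposition shows that long signals and high precision are both needed for hardness on bounded data with $\alpha=1$. Its second part uses the cell enumeration argument familiar from clustering [16].

**Proposition 3.3** (Low accuracy or short signals). *Fix $K$ and $D$. A point within $\epsilon$ of the minimum value of (1), and hence an $\epsilon$-Nash point, can be computed:*

1. *in time polynomial in the input size, $\sum_l\|y_l\|^2$, $1/\alpha$, and $1/\epsilon$;*
2. *in time polynomial in the input size and $\log(1/\epsilon)$, if $N$ is also fixed.*

*Part 2 also holds for the patch-based model, in which $\Gamma_d$ is a $D\times K$ matrix with columns in the unit ball.*

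*Proof.* See Section S.VII.

## IV. From Smooth Functions to Toeplitz Quadratic Programs

### A. Programs with Constantly Many Registers

A short filter couples only nearby codes, so the computation must have bounded width. A *register program* has $q$ real registers. The first four initially hold $\theta_1,\theta_2,-\theta_1,-\theta_2$, and the others hold zero. The program is a list of instructions of the forms

$$
\mathsf R_i\leftarrow\text{a rational constant},\quad \mathsf R_i\leftarrow \mathsf R_j\pm\mathsf R_k,\quad \mathsf R_i\leftarrow\mathsf R_j/2,\quad \mathsf R_i\leftarrow(\mathsf R_j)_+.
$$

Its output $P(\theta)$ is the final value of a designated register.

An *$\eta$-gradient* is any vector obtained from the chain rule by assigning a slope in $[0,1]$ to each $(\cdot)_+$ instruction. The slope must be $1$ if the argument is at least $\eta$, and $0$ if it is at most $-\eta$.

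**Lemma 4.1** (Robust approximation with bounded width). *There is an absolute constant $q$ such that, from a smooth instance and $\delta>0$, one can compute in polynomial time a $q$-register program $P$ and $\eta\in(0,1)$ with the following property. On $\mathcal B$, we have $|P-f|\le\delta$, and every $\eta$-gradient of $P$ is within $\delta$ of $\nabla f$.*

*Proof.* See Section S.I.

### B. A Universal Coupling Sequence

Set $\epsilon_0=10^{-3}$.

**Lemma 4.2** (Toeplitz simulation). *There is a fixed, even, finitely supported sequence $\gamma$ of real algebraic numbers, with $\gamma(0)=0$ and $\|\gamma\|_1\le\epsilon_0$, that has the following property.*

*From a smooth instance and $\delta>0$, one can compute distinct nonnegative integers $\pi_1,\dots,\pi_n$ of polynomial magnitude, together with $b\in\mathbb R^n$, $A\in\mathbb R^{n\times2}$, $c_0\in\mathbb R$, and a rational $\tau>0$. The computation takes polynomial time for any requested number of bits. With $Q=I+[\gamma(\pi_i-\pi_j)]_{i,j}$, define*

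$$
v(\theta)=\min_{\xi\ge0}\ \tfrac12\xi^TQ\xi-(b+A\theta)^T\xi,\qquad \Phi(\theta)=\|\theta\|^2+c_0+v(\theta). \tag{2}
$$

*Then $|\Phi-\tau f|\le\tau\delta$ and $\|\nabla\Phi-\tau\nabla f\|\le\tau\delta$ on $\mathcal B$.*

*Proof.* See Section S.II.

The minimizer $\xi(\theta)$ in (2) is unique and Lipschitz continuous on $\mathbb R^2$, and

$$
\nabla\Phi(\theta)=2\theta-A^T\xi(\theta). \tag{3}
$$

## V. From Quadratic Programs to Training Data

### A. Filter Design

One could realize $Q$ directly as a Gram matrix of filter shifts. However, the codes would then pull on the filter, and the resulting change would disturb the computation. Polynomially many bounded training signals can resist this pull only by a polynomial factor, whereas (2) needs exponential accuracy.

We remove this feedback in two steps. First, a constant background makes the leading force on the filter depend only on the total code mass. Second, each variable of (2) is represented by three neighboring codes whose sum does not depend on that variable.

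Define an even sequence $\rho$ by

$$
\rho(0)=1,\quad\rho(1)=\tfrac12,\quad\rho(4)=\tfrac1{32},\quad\rho(J)=\epsilon_0,
$$
$$
\rho(8k)=\tfrac12\gamma(k),\qquad\rho(8k\pm2)=-\tfrac12\gamma(k)\qquad(k\ne0). \tag{4}
$$

Here $J\equiv4\pmod 8$ exceeds all the other lags in use, and unspecified values are zero.

**Lemma 5.1** (The base filter). *There is a real algebraic unit vector $h=(h_0,\dots,h_J)$ with autocorrelation $\rho$. Writing $h(\zeta)=\sum_jh_j\zeta^j$, it satisfies:*

1. *$h_0,h_J>0$, $h(1)>\sqrt2$, $\|h\|_\infty<0.96$, and $|h(\zeta)|^2\ge0.009$ for $|\zeta|=1$;*
2. *$(1+\zeta)^{k_0}h(\zeta)$ has nonnegative coefficients for some integer $k_0$;*
3. *if $z$ has entries $X_i$ at $8\pi_i$, entries $U_i^\pm$ at $8\pi_i\pm1$, and no others, then*
$$
\|h*z\|^2=\tfrac12\|m\|^2+\tfrac12X^TQX+\tfrac12W^TQW, \tag{5}
$$
*where $m=X+U^++U^-$ and $W=U^+-U^-$.*

*Proof.* See Section S.III.

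Set $D=3J+1$. Define $d^\circ\in\mathbb R^D$ by $d^\circ_{3j}=h_j$, with all other taps zero. This filter is independent of the instance. Taps 1 and 2 will carry the variable $\theta$.

### B. Training Data Design

Apply Lemma 4.2 with tolerance $\delta/2$, and choose a rational $\Xi\ge1+\max_{\|\theta\|\le2}\|\xi(\theta)\|_\infty$ of polynomial bit length. All signals are indexed by one interval of length $N\ge n$. It contains the supports described below, with at least $3D$ zeros at each end. We take $N$ of polynomial size and larger than a constant depending on $c$.

For a small rational $\beta>0$, set

$$
\mu=N^{-2},\quad R=N^6,\quad R'=50R,\quad\lambda=R\mu(1+\mu),\quad r=\beta^4,
$$

and define $a>0$ by

$$
2R'a^2=\lambda-\beta^2. \tag{6}
$$

There are three kinds of training signals. We call the first two kinds *short*.

*1) Anchor signals.* We use $R$ copies of $(1+\mu)d^\circ$. They attract the filter to $\pm d^\circ$.

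*2) Wall signals.* We use $R'$ copies of each of the four signals $(1+ar)d^\circ\pm ae_i$, $i=1,2$. They cancel almost all of the anchors' curvature in taps 1 and 2, within a square of half-width $r$.

*3) The program signal.* Let $I=[-1,\,8\max_i\pi_i+1+J+k_0]$, and define the background

$$
\chi(j)=\frac{2^{-k_0}}{h(1)}\sum_{i=0}^{k_0}\binom{k_0}{i}1_I(j+i).
$$

Define $y^\circ$ by

$$
y^\circ(3j)=\chi(j),\qquad y^\circ(24\pi_i+k)=\tfrac\beta2A_{ik}\quad(k=1,2),
$$

with all other entries zero. We call $24\pi_i$ a *center site* and $24\pi_i\pm3$ its *side sites*.

By Lemma 5.1(2), $h\star\chi$ is an average of translates of $1_I$. Thus $0\le d^\circ\star y^\circ\le1$ on $3\mathbb Z$. At every site $s$, we have $y^\circ(s+3j)=1/h(1)$ for $0\le j\le J$, and therefore $(d^\circ\star y^\circ)(s)=1$.

Let $S=\{s\in3\mathbb Z:(d^\circ\star y^\circ)(s)>0\}$. Let $y^1$ be the minimum-norm vector with

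$$
(d^\circ\star y^1)(s)=\begin{cases}\beta\Xi+\beta b_i/2,&s=24\pi_i,\\ \beta\Xi,&s\text{ a side site},\\ -N,&\text{other }s\in S.\end{cases} \tag{7}
$$

It exists because the shifts of $d^\circ$ are linearly independent. The program signal is $y^\circ+ry^1$.

We first analyze these real-valued data. They are rounded at the end of Section S.V.

**Conventions.** The letter $C$ denotes constants depending only on $d^\circ$ and $c$. The notation $O(\cdot)$ hides factors of size $2^{\mathrm{poly}(\text{input size})}$ that do not depend on $\beta$. We choose $\beta=2^{-\mathrm{poly}(\text{input size})}$ last, small enough for the finitely many estimates below. The notation $o(1)$ denotes a quantity made arbitrarily small by taking $N$ large and then $\beta$ small.

### C. Location of the Nash Points

Let $\mathcal U=\{d:\|d-d^\circ\|\le2/N\}$, and let $\Pi$ be the orthogonal projection onto $(d^\circ)^\perp$.

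**Lemma 5.2** (Optimal codes). *For $d\in\mathcal U$, the following codes $z(d)$ are optimal. Each short signal $y$ has a single code, at $s=0$, equal to $(\langle d,y\rangle-1)_+/\|d\|^2$. The program code $z_{\rm p}$ is the minimizer among nonnegative codes supported on $S$, and*

$$
\|z_{\rm p}\|_1\le CN(\|d-d^\circ\|+r). \tag{8}
$$

*Moreover, $\nabla V$ is $O(1)$-Lipschitz on $\mathcal U$, and $g:=-\nabla V(d)$ satisfies*

$$
g_j=\sum_{l,s}z_l(s)\,(y_l-\Gamma_dz_l)(s+j),\qquad\langle g,d\rangle=\|z(d)\|_1. \tag{9}
$$

**Lemma 5.3** (Localization). *Let $(d,z')$ be a $2r^{12}$-Nash point with gain at least $cN^2/4$. After possibly replacing it by $(-d,-z')$, we have $d\in\mathcal U$ and*

$$
\|d\|=1+O(r^3),\qquad\|\Pi d\|\le2r,\qquad g=\|z(d)\|_1\,d+O(r^3).
$$

*Proofs.* See Section S.IV.

## VI. Discussion

Theorem 3.1 concerns the problem itself. Unless every problem in PLS is solvable in polynomial time, no choice of majorizers, momentum, restarting, or block ordering yields a descent method that reaches an $\epsilon$-Nash point in bit complexity polynomial in the input size and $\log(1/\epsilon)$ for all inputs. Part 2 gives the corresponding barrier, under the analogous assumption for CLS, for augmented Lagrangian and other non-monotone methods.

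The gain requirement is not the source of difficulty in part 2. On our instances, the fixed filter $d^\circ$ already has nearly optimal gain. The difficulty lies in stationarity.

The results have three limitations:

1. The constant $D$ is very large. We claim nothing for a particular small size such as $11\times11$.
2. The tolerances in parts 1–2, and the objective gap behind part 3, are exponentially small. Proposition 3.3(1) shows that inverse-polynomial accuracy is tractable on these data.
3. The data are adversarial and lie close to the threshold at which codes become active. The results do not conflict with good performance on natural images or under random models.

## VII. Conclusion

For a dictionary of fixed size, patch-based learning can be solved globally to high accuracy in polynomial time. For CDL, one sufficiently long but fixed filter already makes high-accuracy descent to a Nash point as hard as any problem in PLS. Overlapping shifts allow the sparse codes to carry out a general computation along the signal.

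Two questions remain open. The first is to find the smallest filter length at which hardness appears. The second is whether noise of inverse-polynomial size in the training data restores polynomial dependence on $\log(1/\epsilon)$.

## Appendix: Notation

The norm $\|\cdot\|$ is Euclidean, $x_+=\max(x,0)$, and $*$ is untruncated convolution. The vector $e_i$ is the unit impulse at index $i$, and $1_I$ is the indicator of $I$. Vector inequalities are entrywise. We write $\|z\|_1=\sum_l\|z_l\|_1$ for a collection of codes.

---

# Supplementary Material

We repeatedly use two standard facts about minimizing a uniformly strongly convex quadratic over a fixed closed convex set. The minimizer is Lipschitz in the coefficients on bounded coefficient sets. The derivative of the optimal value with respect to a parameter is the partial derivative of the objective at the minimizer.

## S.I. Proof of Lemma 4.1

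Multiplication by a power of two is repeated doubling or halving. We implement $|x|=x_++(-x)_+$, whose formal slope lies in $[-1,1]$. We implement $\max(x,x')=x'+(x-x')_+$, and the minimum similarly. Throughout, $\eta\le1/16$.

### A. Boolean Computation

Let $\operatorname{step}(x)=(32x+1)_+-(32x)_+$. If $|x|\ge1/16$, it equals $1_{x>0}$ and its formal slope is exactly zero.

Suppose that $X\in[0,2^k)$ is at distance at least $1/16$ from $\mathbb Z$. For $j=k-1,\dots,0$, compute $b_j=\operatorname{step}(X-2^j)$ and replace $X$ by $X-2^jb_j$. This produces the bits of $\lfloor X\rfloor$ one at a time, each with zero $\eta$-gradient.

A list of bits is stored in one register as $\frac12+\sum_j2^jb_j$. We append a bit by addition, and read a bit by applying the preceding procedure to a copy of the register. The NAND of $b$ and $b'$ is $\operatorname{step}(\frac32-b-b')$. Thus a Boolean circuit can be evaluated with constantly many registers and polynomially many instructions, and all its bits have zero $\eta$-gradient.

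If $|x|\le H'-1$, the product of such a bit $b$ with $x$ equals

$$(x+H'(2b-1))_+-H'b.$$

Its $\eta$-gradient is $b$ times that of $x$.

### B. Local Affine Models

Increase $\Lambda$ to a power of two. Choose a power of two $\Delta\le\min\{1,\delta/(131\Lambda)\}$, and put $E_0=2\Lambda\Delta^2$. For each of the four offsets $o\in\{0,\frac12\}^2$, let

$$
X=(\theta+(1,1))/\Delta+o,\qquad \varrho_o=\min_{i=1,2}\operatorname{dist}(X_i,\mathbb Z).
$$

For every $\theta$, some offset has $\varrho_o\ge1/4$.

To compute $\varrho_o$, apply the folds $X_i\leftarrow|X_i-2^j|$ for decreasing $j$ down to zero, followed by $\frac12-|X_i-\frac12|$. Then take the minimum over $i$. Every $\eta$-gradient of $\varrho_o$ has norm at most $1/\Delta$.

Suppose that $\varrho_o\ge1/16$. We can then extract $\lfloor X\rfloor$. Projecting the corresponding grid corner onto $\mathcal B$ gives a rational point within $\sqrt2\Delta$ of $\theta$. A polynomial-size circuit computes the coefficients of the tangent plane there, accurately enough that the resulting affine function $A_o$ satisfies

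$$
|A_o(\theta)-f(\theta)|\le E_0,\qquad\|\nabla A_o-\nabla f(\theta)\|\le3\Lambda\Delta.
$$

We evaluate $A_o(\theta)$ as a sum of output bits times the fixed functions $\pm2^k$, $\pm2^k\theta_1$, and $\pm2^k\theta_2$. Its only $\eta$-gradient is $\nabla A_o$.

If $\varrho_o<1/16$, the same instructions may return a meaningless value, which we still call $A_o$. It is bounded by a computable number $2^{\mathrm{poly}}$, since each instruction loads a constant or at most doubles the largest register magnitude.

### C. Combining the Models

Choose a power of two $H$ with $H/16\ge|A_o|+\Lambda+3E_0$ throughout $\mathcal B$. Define

$$
P_o=A_o-64E_0(\tfrac14-\varrho_o)_+-H(\tfrac18-\varrho_o)_+,\qquad P=\max_oP_o.
$$

We always have $P_o\le f+E_0$. If $\varrho_o\ge1/4$, then $P_o\ge f-E_0$. If $\varrho_o\le3/16$, then $P_o\le f-3E_0$. In particular, $|P-f|\le E_0\le\delta$.

Set $\eta=\min\{E_0/2,1/16\}$. An $\eta$-gradient of the three successive maxima is a convex combination of $\eta$-gradients of candidates with $P_o>P-3\eta$. These candidates have $\varrho_o>3/16$. Their affine models are therefore valid, and their $H$-terms have slope zero. The gradient error is at most

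$$3\Lambda\Delta+64E_0/\Delta=131\Lambda\Delta\le\delta.$$

The subroutines run one after another and reuse their registers, so $q$ is an absolute constant. ∎

## S.II. Proof of Lemma 4.2

### A. The Quadratic Program

Take the program of Lemma 4.1 with tolerance $\delta/2$. Let $\Omega$ exceed every register magnitude on $\mathcal B$ by at least one.

Create an initial layer of $q$ gates and one further layer for each instruction. A gate stores its register's current value plus an offset. The offset is zero if that register has just been written by a $(\cdot)_+$ instruction, and is $\Omega$ otherwise. Each gate then has the form $x_i=(u_i)_+$, where

$$u_i=\sum_jw_{ij}x_j+\text{constant},$$

and $j$ ranges over the previous layer. In layer zero, $u_i$ is $\Omega\pm\theta_1$, $\Omega\pm\theta_2$, or $\Omega$. In the exact evaluation, every gate with offset $\Omega$ has $u_i\ge1$.

The weights depend only on the *form* of the instruction, meaning its operation and register indices. There are finitely many forms.

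Let $\kappa\in(0,1)$ be a small rational constant, fixed in part C. Put $\omega_i=\kappa^{2\ell}$ for a gate in layer $\ell$. Following [12], define

$$
E=\sum_i\omega_i\left[\tfrac12(x_i-s_i-u_i)^2+x_is_i\right],\qquad
\Phi(\theta)=\min_{x,s\ge0}\ E+\tau(x_{\rm out}-\Omega_{\rm out}),
$$

where $\Omega_{\rm out}$ is the offset of the output gate. On the orthant, $E\ge0$. It vanishes at the exact evaluation $x_i=(u_i)_+$, $s_i=(-u_i)_+$.

Multiply the variables of layer $\ell$ by $\kappa^\ell$. In the rescaled variables, the quadratic part of $E$ is

$$
\sum_i\Big[\tfrac12x_i^2+\tfrac12s_i^2-\kappa(x_i-s_i)\sum_jw_{ij}x_j+\tfrac12\kappa^2\Big(\sum_jw_{ij}x_j\Big)^2\Big]. \tag{S.1}
$$

The weights and the number of nonzero entries per row are bounded. Thus this form is positive definite for a sufficiently small absolute $\kappa$.

### B. Values and Gradients

We return to the unscaled variables. In this part, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ independent of $\tau$. By strong convexity, the minimizer is within $O(\tau)$ of the exact evaluation. Hence $\Phi=\tau P+O(\tau^2)$.

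At the minimizer, put

$$\psi_i=x_i-s_i-u_i,\qquad p_i=\tau1_{i={\rm out}}-\sum_kw_{ki}\omega_k\psi_k.$$

The partial derivatives with respect to $s_i$ and $x_i$ are $\omega_i(s_i+u_i)$ and $\omega_i(x_i-u_i)+p_i$. Optimality gives $s_i=(-u_i)_+$ and $x_i=(u_i-p_i/\omega_i)_+$. Therefore

$$
\psi_i=(u_i-p_i/\omega_i)_+-(u_i)_+=-\sigma_ip_i/\omega_i
$$

for some $\sigma_i\in[0,1]$. We take $\sigma_i=1$ when both arguments are positive and $\sigma_i=0$ when both are negative. It follows that

$$
p_i=\tau1_{i={\rm out}}+\sum_kw_{ki}\sigma_kp_k,\qquad
\nabla\Phi=\sum_{i\text{ in layer }0}\sigma_ip_i\nabla_\theta u_i.
$$

These are the chain-rule equations with slopes $\sigma_i$. They also show that $p_i=O(\tau)$.

For sufficiently small $\tau=2^{-\mathrm{poly}}$, both $u_i$ and $u_i-p_i/\omega_i$ are within $\eta/2$ of the exact argument of the gate. Then $\nabla\Phi/\tau$ is an $\eta$-gradient of $P$. Lemma 4.1 gives both approximation bounds, after decreasing $\tau$ if necessary.

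### C. Toeplitz Structure

Rescale once more so that the Hessian of (S.1) has unit diagonal. Call it $Q$, and call the variables $\xi$. The terms of $E$ that involve $\theta$ but not $\xi$ come from

$$\tfrac12\sum_{i=1}^2\sum_\pm(\Omega\pm\theta_i)^2=\|\theta\|^2+2\Omega^2.$$

Thus $\Phi$ has the form (2).

The *type* of a variable in layer $\ell$ records the parity of $\ell$, its register, whether it is an $x$ or an $s$, and the forms of instructions $\ell$ and $\ell+1$, if present. Number the types $1,\dots,\bar t$. The constant $\bar t$ does not depend on $\kappa$.

Two distinct variables in equal or adjacent layers have different types $t,t'$. By (S.1), their entry in $Q$ is determined by $(\ell-\ell',t,t')$ and is bounded by a constant times $\kappa$. All other off-diagonal entries vanish.

Place a variable at $\pi=2^{\bar t+2}\ell+2^t$. A difference of positions determines $\ell-\ell'$ and $2^t-2^{t'}$. If the latter is nonzero, it determines $(t,t')$. Hence the off-diagonal entries are given by one even sequence $\gamma$, independent of the program. Its support has bounded size, so a small absolute $\kappa$ gives $\|\gamma\|_1\le\epsilon_0$. ∎

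## S.III. Proof of Lemma 5.1

First,

$$1+\cos\omega+\tfrac1{16}\cos4\omega\ge0.013.$$

To check this, let $x=|\omega-\pi|\le\pi$. For $x\le\pi/16$, the last term exceeds $0.044$. For $\pi/16\le x\le\pi/8$, it is nonnegative and $1-\cos x>0.019$. For $x\ge\pi/8$, we have $1-\cos x-\frac1{16}>0.013$.

The remaining terms of $\sum_k\rho(k)e^{ik\omega}$ have total magnitude at most $3.5\epsilon_0$. This trigonometric polynomial is therefore at least $0.009$. The Fejér–Riesz theorem gives a real polynomial $h$ of degree $J$ with

$$h(\zeta)h(1/\zeta)=\sum_k\rho(k)\zeta^k.$$

Its coefficients are algebraic. Also $\|h\|=1$, $h_0h_J=\epsilon_0$, and $h(1)^2>2$.

For $\zeta>0$, the quantity $\zeta^k+\zeta^{-k}$ is nondecreasing in $k\ge0$. The lag-$J$ term thus dominates all terms involving $\gamma$, so $h$ has no positive root. Choose its sign so that $h>0$ on $[0,\infty)$. Pólya's theorem [18] states that any such polynomial has nonnegative coefficients after multiplication by a sufficiently high power of $1+\zeta$. This proves part 2.

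For any $j$, put $x=1-h_j^2$. Cauchy–Schwarz gives $\frac12=\rho(1)\le\sqrt{2x}+x$. Hence $x>0.08$ and $|h_j|<0.96$, completing part 1.

For part 3, compare Gram entries on the two sides of (5). Within one triple, the diagonal entries are $1$, the center–side entries are $\frac12$, and the entry between the two sides is $0$. Between triples $i\ne j$, the center–center and equal-side entries are $Q_{ij}/2$. The opposite-side entries are $-Q_{ij}/2$, and the center–side entries are zero. All of these agree with (4). ∎

## S.IV. Proofs of Lemmas 5.2 and 5.3

### A. Proof of Lemma 5.2

For $d\in\mathcal U$ and large $N$, Lemma 5.1(1) shows that every Gram matrix of untruncated shifts of $d$ has eigenvalues in $[1/C,C]$. The shifts indexed by $S$ and the shift $s=0$ are untruncated, because of the padding.

For a short signal, the stated code is optimal among nonnegative codes supported at zero. It is $o(1)$, so the residual is $d^\circ+o(1)$. The residual's correlation with $d$ is positive at zero and has magnitude at most $\frac12+o(1)$ at every other shift. The optimality conditions of the full lasso problem therefore hold.

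For the program signal $y$, all length-$D$ windows have norm at most $C$. By (7),

$$d\star y-1\le C\|d-d^\circ\|+r\quad\text{on }S.$$

Comparing the restricted minimizer with the zero code gives

$$\|z_{\rm p}\|\le C\sqrt N(\|d-d^\circ\|+r)=o(1),$$

and Cauchy–Schwarz gives (8).

The residual correlations are consequently $d^\circ\star y^\circ+o(1)$, uniformly in $s$. They exceed $-1$ everywhere and are $o(1)$ outside $S$. On $S$, restricted optimality makes them at most $1$, with equality on the support of $z_{\rm p}$. Thus $z_{\rm p}$ solves the full lasso problem.

On $\mathcal U$, the function $V$ is therefore the value of a uniformly strongly convex quadratic program over a fixed orthant. This gives the regularity of $V$ and the formula for $g$. The identity $\langle g,d\rangle=\|z(d)\|_1$ holds because the residual correlation is $1$ at every nonzero code. ∎

### B. Proof of Lemma 5.3

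*Step 1: The filter lies in $\mathcal U$.* The program signal contributes at most half its squared norm, hence at most $CN$, to the gain. The short signals must therefore contribute at least $cN^2/8$.

A signal $y$ can have positive gain only if $\|d\star y\|_\infty>1$. For a short signal, every nonzero shift misses its first or last entry. Its correlation is then at most

$$\sqrt{1-\min(h_0^2,h_J^2)}+o(1)<1.$$

After a possible sign change, some short signal thus has $\langle d,y\rangle>1$.

If it is an anchor, then $1-\langle d,d^\circ\rangle\le\mu$. If it is a wall signal, then

$$\tfrac12\|d-d^\circ\|^2\le1-\langle d,d^\circ\rangle\le a(r+\|d-d^\circ\|).$$

Since $r\le a$, this gives $\|d-d^\circ\|\le3a$, and therefore

$$
1-\langle d,d^\circ\rangle\le4a^2\le\mu/24. \tag{S.2}
$$

In both cases $\|d-d^\circ\|\le\sqrt2/N$, so Lemma 5.2 applies.

Write $\zeta_0$ for the optimal anchor code and $\zeta_{i\pm}$ for the optimal wall codes. If some wall code is positive, (S.2) holds and gives $\zeta_0\ge0.9\mu$. Otherwise, the anchors alone have gain $R\zeta_0^2\|d\|^2/2\ge cN^2/8$, which gives $\zeta_0\ge\sqrt c\,\mu/2$. In either case $\|z(d)\|_1\ge1$.

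*Step 2: Approximate stationarity.* The function $F(\cdot,z')-V$ is nonnegative on $\mathcal U$ and at most $2r^{12}$ at $d$. Its gradient is $O(1)$-Lipschitz, because positive gain implies $\|z'\|_1\le\frac12\sum_l\|y_l\|^2$. Taking a step of length $r^6$ against its gradient shows that

$$\nabla_dF(d,z')=-g+O(r^6).$$

Next, move a fraction $r^6$ of the way from $d$ to the feasible point $g/\|g\|$. The Nash condition for the filter gives $\|g\|-\langle g,d\rangle=O(r^6)$. Since $\|g\|\ge\langle g,d\rangle\ge1$,

$$\big\|d-g/\|g\|\big\|^2\le2-2\langle g,d\rangle/\|g\|=O(r^6).$$

Together with (9), this proves $\|d\|=1+O(r^3)$ and $g=\|z(d)\|_1d+O(r^3)$.

*Step 3: The displacement is at most $2r$.* Put $t=\Pi d$, and let $g_{\rm p}$ be the program signal's contribution to $g$. A short signal $y$ with code $\zeta$ contributes $\zeta(y-\zeta d)$. Applying $\Pi$ to the stationarity equation yields

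$$
\Big(\|z(d)\|_1+\sum_{\rm short}\zeta^2\Big)t
=R'a\sum_{i=1}^2(\zeta_{i+}-\zeta_{i-})e_i+\Pi g_{\rm p}+O(r^3). \tag{S.3}
$$

We have $\|d-d^\circ\|\le2\|t\|+O(r^3)$, so (8) gives $\|g_{\rm p}\|\le CN(\|t\|+r)$. Also $0\le\zeta_{i\pm}\le a(r+|t_i|)/\|d\|^2$.

Recall that $R\mu=N^4$. If some wall code is positive, (6) and (S.3) give

$$
0.9N^4\|t\|\le0.51N^4(\|t\|+\sqrt2r)+CN(\|t\|+r)+O(r^3).
$$

Otherwise, they give

$$
\tfrac12\sqrt c\,N^4\|t\|\le CN(\|t\|+r)+O(r^3).
$$

For large $N$ and small $\beta$, each inequality implies $\|t\|\le2r$. ∎

## S.V. Proof of Theorem 3.2

### A. Expansion near the Base Filter

Consider any $d\in\mathcal U$ with $\|d\|=1+O(r^3)$ and $\Pi d=rT$, where $\|T\|\le2$. Then

$$d=d^\circ+rT+O(r^2),\qquad\langle d,d^\circ\rangle=1-\tfrac12r^2\|T\|^2+O(r^3).$$

Split $T$ into three parts: $\theta=(T_1,T_2)$, the part $T'$ on taps divisible by three, and the remainder $T''$. Let $\bar\theta$ be the projection of $\theta$ onto $\mathcal B$, and put $w=\theta-\bar\theta$. The vector $w$ lies in the normal cone at $\bar\theta$.

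*1) Anchor signals.* By Lemma 5.2, $\zeta_0=\mu+O(r^2)$. Their total gain is

$$\tfrac12N^2-\tfrac12\lambda r^2\|T\|^2+O(r^3). \tag{S.4}$$

*2) Wall signals.* Their codes are $\zeta_{i\pm}=ra(1\pm\theta_i)_++O(r^2)$. Hence

$$\zeta_{i+}-\zeta_{i-}=ra(2\theta_i-w_i)+O(r^2),$$

and their total gain is

$$r^2R'a^2\left(2+\|\theta\|^2-\tfrac12\|w\|^2\right)+O(r^3). \tag{S.5}$$

*3) The program signal.* The nonnegative minimizer supported on the center and side sites has norm at most $Cr\sqrt N$. At every other position of $S$, (7) gives $d\star y-1\le-r(N-C)$. For large $N$, those positions therefore remain inactive.

Consequently $z_{\rm p}=rZ+O(r^2)$, where $Z$ maximizes

$$
\langle T\star y^\circ+d^\circ\star y^1,Z\rangle-\tfrac12\|d^\circ*Z\|^2 \tag{S.6}
$$

over nonnegative vectors supported on the sites. The gain is $r^2$ times this maximum, plus $O(r^3)$.

Let $Y\in\mathbb R^D$ equal $1/h(1)$ on taps divisible by three and zero elsewhere. Put $\varphi=\langle T',Y\rangle$. Use the variables $X,m,W$ of (5) for $Z$. Up to a perturbation $O(\beta\|T''\|)$ of its linear coefficients, (S.6) equals

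$$
(\beta\Xi+\varphi)\sum_im_i-\tfrac14\|m\|^2-\tfrac14W^TQW
+\tfrac\beta2(b+A\theta)^TX-\tfrac14X^TQX. \tag{S.7}
$$

If $\varphi\ge-\beta$, the maximizer of (S.7) is

$$
m_i=2(\beta\Xi+\varphi),\qquad W=0,\qquad X=\beta\xi(\theta). \tag{S.8}
$$

Indeed, this is optimal when only $X\ge0$ is imposed. The choice of $\Xi$ then ensures that $U_i^\pm=(m_i-X_i)/2\ge0$. The maximum is

$$n(\beta\Xi+\varphi)^2-\tfrac12\beta^2v(\theta). \tag{S.9}$$

In (S.8), $X$ does not depend on $\varphi$, and the total mass does not depend on $\theta$. This is the decoupling for which the filter was designed.

### B. Stationarity Equations

Let $(d,z')$ satisfy the hypotheses of Lemma 5.3, with the sign chosen there. Then $d_0>0$, so $\bar\theta=\bar\theta(d)$.

The scalar on the left of (S.3) is $\lambda+O(r)$. Moreover,

$$(g_{\rm p})_j=r\sum_sZ(s)y^\circ(s+j)+O(r^2).$$

Divide (S.3) by $r$, separate the three groups of taps, and use (6). This gives

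$$\lambda T'=\|Z\|_1\Pi Y+O(r),\qquad\lambda T''=O(\beta\|Z\|_1+r), \tag{S.10}$$

$$\beta^2\theta+R'a^2w=\tfrac\beta2A^TX+O(r). \tag{S.11}$$

Comparing (S.6) with $Z=0$ gives $\|Z\|_1\le CN|\varphi|+O(\beta)$. The first equation in (S.10) gives

$$\varphi=\|Z\|_1\|\Pi Y\|^2/\lambda+O(r).$$

Since $\lambda\ge N^4$ and $r=\beta^4$, we conclude that

$$\|Z\|_1=O(\beta),\qquad\varphi\ge-\beta,\qquad T''=O(\beta^2).$$

The linear coefficients of (S.6) and (S.7) thus differ by $O(\beta^3)$. Hence (S.8) holds up to $O(\beta^3)$, and (S.9) holds up to $O(\beta^4)$.

Substitute $\|Z\|_1=2n(\beta\Xi+\varphi)+O(\beta^3)$ into (S.10) to obtain

$$
T'=\beta T_*+O(\beta^3),\qquad T_*:=\frac{2n\Xi\,\Pi Y}{\lambda-2n\|\Pi Y\|^2}.
$$

Substitute $X=\beta\xi(\theta)+O(\beta^3)$ into (S.11) and use (3):

$$\tfrac12\beta^2\nabla\Phi(\theta)+R'a^2w=O(\beta^4).$$

Because $R'a^2\ge1$, we have $w=O(\beta^2)$. Therefore $-\nabla\Phi(\bar\theta)$ is within $O(\beta^2)$ of the normal cone at $\bar\theta$. Lemma 4.2 was applied with tolerance $\delta/2$, so $\bar\theta$ is a $\delta$-KKT point of $f$ for small $\beta$.

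### C. Objective Values

Add (S.4), (S.5), and $r^2$ times (S.9). Using (6) and the preceding estimates gives

$$
V(d)=F_0+\tfrac12r^2\beta^2\left(\Phi(\bar\theta)+O(\beta^2)\right), \tag{S.12}
$$

where

$$
F_0=\tfrac12\sum_l\|y_l\|^2-\tfrac12N^2-2r^2R'a^2
+r^2\beta^2\Big[\tfrac\lambda2\|T_*\|^2-n(\Xi+\langle T_*,Y\rangle)^2-\tfrac{c_0}2\Big].
$$

Put $\nu=r^2\beta^2\tau/2$. Since $0\le F(d,z')-V(d)\le2r^{12}$, we obtain

$$|F(d,z')-F_0-\nu f(\bar\theta)|\le\tfrac34\nu\delta.$$

Conversely, take $\theta\in\mathcal B$, and set

$$T=\theta_1e_1+\theta_2e_2+\beta T_*,\qquad d=\sqrt{1-r^2\|T\|^2}\,d^\circ+rT.$$

Here $\|T\|\le2$, $T''=0$, and $\varphi\ge0$. Part A therefore gives (S.12) again. Thus $F(d,z(d))\le F_0+\nu(f(\theta)+\frac34\delta)$, and this point has gain $N^2/2+O(r^2)$.

The filter $d^\circ$ shows that $\mathcal G^\star\ge N^2/2$. A global minimizer is an exact Nash point, so (S.12) applies to it and gives $\mathcal G^\star=N^2/2+O(r^2)$. The constructed point consequently has gain at least $\frac{1+c}2\mathcal G^\star$ for small $\beta$.

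### D. Rounding

Set $\epsilon=r^{12}$, and round the data and $F_0$ to rationals within $r^{13}$. Consider the feasible points with $\|z\|_1\le1+\sum_l\|y_l\|^2$. This set contains all points of nonnegative gain and all optimal codes, both before and after rounding. On it, $F$ and $\mathcal G$ change by $O(r^{13})$.

An $\epsilon$-Nash point of the rounded instance with $\mathcal G\ge c\,\mathcal G^\star$ therefore satisfies the hypotheses of Lemma 5.3 for the unrounded instance. The slack in part C absorbs the changes in value.

For rational $\theta$, the comparison point of part C can be approximated by a feasible rational point to any polynomial number of bits, using convex quadratic programming for its codes. Finally, $L=201N^6+1$, and all numbers have polynomial bit length. The data entries lie in $[-2,2]$. ∎

## S.VI. Proof of Theorem 3.1

### A. PLS-Completeness

For membership, restrict to feasible points with objective at most the initial value $F^{(0)}$. These points satisfy $\|z\|_1\le F^{(0)}/\alpha$. Take a sufficiently fine rational grid of polynomial bit length that contains the initial point.

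For either block, the ellipsoid method followed by rounding finds a feasible grid point within $\epsilon/2$ of the block optimum in polynomial time. Use these points as neighbors whenever they strictly decrease $F$. Every local optimum is an $\epsilon$-Nash point with objective at most $F^{(0)}$.

For hardness, take the instance of Fact 2.4. Put $M=(4B+8)/\epsilon_1+2$, and define the smooth instance

$$f(\theta)=f_0(M\theta)+\tfrac{\epsilon_1}2\sqrt{1+M^2\|\theta\|^2}.$$

On the boundary of $\mathcal B$, we have $f\ge f(0)+4$.

Apply Theorem 3.2 with $\delta=1$ and $c=1/2$. Initialize at the point supplied for $\theta=0$. Every valid output meets the gain requirement and satisfies $f(\bar\theta)\le f(0)+2$. Thus $\bar\theta$ is interior, and the KKT condition gives $\|\nabla f(\bar\theta)\|\le1$. It follows that

$$\|\nabla f_0(M\bar\theta)\|\le\epsilon_1/2+1/M\le\epsilon_1.$$

### B. CLS-Hardness

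Apply Theorem 3.2(1) to the instances of Fact 2.3.

### C. NP-Hardness

Take a Boolean formula in $k$ variables, and identify its assignments with $j\in\{0,\dots,2^k-1\}$. Let $\psi(x)=16x^2(1-x)^2$ on $[0,1]$, and let it be zero elsewhere. Define

$$f(\theta)=-\sum_{j\text{ satisfying}}\psi(2^k\theta_1-j).$$

At most one term is nonzero at any point, so this is a smooth instance. Its minimum is $-1$ if the formula is satisfiable and $0$ otherwise.

Apply Theorem 3.2 with $\delta=1/4$ and $c=1/2$. Put $\mathcal G_0=\frac12\sum_l\|y_l\|^2-F_0$. The optimal gain is at least $\mathcal G_0+3\nu/4$ in the satisfiable case and at most $\mathcal G_0+\nu/4$ otherwise. By Lemma 5.3 and Section S.V-D, every optimal filter is within $o(1)$ of $\pm d^\circ$.

Now add $R$ training signals equal to $(1+\mu')e_0$. Choose a positive rational $\mu'$ such that $R\mu'^2/2$ is within $\nu/8$ of $\mathcal G_0+\nu/2$. Since $\mathcal G_0=N^2/2+O(r^2)$, we have $\mu'\le2\mu$.

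Because $\|\Gamma_dz\|\le\|z\|_1$, the new signals have total gain at most $R\mu'^2/2$. An impulse filter attains this value. They have positive gain only if $\|d\|_\infty>1/(1+\mu')$, in which case $d$ is within $o(1)$ of a signed impulse.

At such a filter, the original signals have zero optimal gain. Indeed, their entries have magnitude at most $0.97$ and their windows have bounded norm, so all their correlations have magnitude below one.

The optimal gain of the combined data is therefore the larger of the two separate optimal gains. If the formula is satisfiable, all optimal filters are within $o(1)$ of $\pm d^\circ$. Otherwise, all are within $o(1)$ of a signed impulse.

Since $\|d^\circ\|_\infty<0.96$, the distance from $\pm d^\circ$ to every signed impulse exceeds $\sqrt{0.08}>0.28$. A vector within $1/10$ of an optimal filter therefore decides satisfiability. ∎

## S.VII. Proof of Proposition 3.3

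Optimal codes satisfy $\|z\|_1\le\sum_l\|y_l\|^2/(2\alpha)$. Hence $V$ is Lipschitz on the feasible filters, with a constant polynomial in $\sum_l\|y_l\|^2$ and $1/\alpha$. A grid search in the fixed dimension $KD$, with convex code problems solved at each grid point, proves part 1.

For part 2, each lasso problem has a minimizer whose active columns are linearly independent. To see this, take a minimizer of smallest support. If its active columns had a null vector, optimality would make the $\ell^1$ term locally constant along that vector. Moving until a coefficient first vanishes would give a smaller support.

For a support $S$ and sign vector $\sigma$, the candidate solution is

$$z_S=(\Gamma_S^T\Gamma_S)^{-1}(\Gamma_S^Ty_l-\alpha\sigma).$$

When $K,D,N$ are fixed, there are constantly many pairs $(S,\sigma)$. Invertibility, sign consistency, and the remaining lasso optimality conditions are determined by the signs of $O(L)$ polynomials of bounded degree in the $KD$ filter coefficients.

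In fixed dimension, all realizable sign conditions can be enumerated in polynomial time [17]. On each one, select a valid pair $(S,\sigma)$ for every signal. Then $V$ is a rational function of bounded degree there, because only constantly many distinct denominators occur.

The algorithms of [17] decide in polynomial time whether $V$ is below a given rational threshold at some feasible point with that sign condition. They also produce an algebraic sample point when one exists. Bisection gives a filter within $\epsilon/3$ of the optimal value. Round it feasibly using the Lipschitz bound, and solve its code problems to the remaining accuracy.

This argument uses only that $\Gamma_d$ has bounded size and is linear in boundedly many parameters. It therefore also applies to the patch-based model. ∎
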